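\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\xit}[1]{x^{(#1)}}
\newcommand{\Hit}[1]{H^{(#1)}}

\title{A Short Convergence Proof for HAMSI Using Sliding Windows\\
and the Cube of the Gradient Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Kaya et al.\ for
HAMSI, a second order incremental method for nonconvex partially
separable problems. Written end to end, the schedules of HAMSI form a
plain cyclic order. Hence any window of consecutive steps that spans
one cycle is a gradient step up to a summable error. The convexity of
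$u\mapsto u^3$ on $[0,\infty)$ then bounds the cubed gradient norm by
the tail of a convergent series. This one inequality replaces the
customary argument by contradiction with interlaced subsequences. The
proof relies on no outside convergence result. It also accounts for
the subset that is visited twice in each iteration, which the original
argument omits.
\end{abstract}

\section{Introduction}

An incremental method minimizes a sum of functions
\begin{equation}
\label{eq:sum}
f=F_1+\cdots+F_K
\end{equation}
by taking steps that use one term at a time. When $f$ is not convex,
the usual goal is to show that the gradients $g_n$ of $f$ at the
iterates tend to zero. For step sizes $a_n$ with $\sum_n a_n=\infty$,
this is done in two stages. First, a descent estimate gives
\begin{equation}
\label{eq:weighted}
\sum_{n=1}^\infty a_n\|g_n\|^2<\infty ,
\end{equation}
so that $\liminf_n\|g_n\|=0$. Second, one must exclude that the
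gradient becomes large again and again. We give short arguments for
both stages in the case of HAMSI (Hessian Approximated Multiple
Subsets Iteration), the method of Kaya et al.~\cite{hamsi}.

\subsection{Problem Statement}

We consider the minimization of \eqref{eq:sum} over $\RR^d$, where the
$F_k$ are continuously differentiable. In \cite{hamsi}, the function
$F_k$ is written $f_{S_k}$ and collects the terms in the $k$th subset
of the data. Each $F_k$ is separable:
\[
F_k(x)=\sum_{b=1}^{B_k}f_{k,b}(x_{\alpha_{k,b}}).
\]
Here the \emph{blocks}
$\alpha_{k,1},\dots,\alpha_{k,B_k}\subseteq\{1,\dots,d\}$ are pairwise
disjoint for each fixed $k$, and $x_\alpha$ is the subvector of $x$
with indices in $\alpha$. Blocks that belong to different $k$ may
overlap.

\subsection{A Motivating Example}

One iteration of HAMSI consists of $K+1$ steps, because it returns at
the end to the term with which it began. A scalar problem shows how
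this affects the analysis.

\begin{example}
\label{ex:toy}
Let $F_1(x)=\frac12(x-1)^2$ and $F_2(x)=\frac12(x+1)^2$, so that
$f(x)=x^2+1$. Successive iterations visit the terms in the orders
\[
[1,2,1],\quad[2,1,2],\quad[1,2,1],\quad\dots
\]
Start at the minimizer $x=0$ and take steps $x\leftarrow x-aF_k'(x)$.
The first iteration passes through $a$ and $-a^2$ and ends at
$a-a^2+a^3$. It has moved by about $a$ although $f'(0)=0$. Thus an
iteration is \emph{not} a gradient step up to an error of order $a^2$.
If we erase the brackets, however, the order is simply
$1,2,1,2,1,2,\dots$, and any two consecutive steps see all of $f$.
\end{example}

Our proof therefore slides a window of $K$ steps along the whole run,
without regard to where the iterations begin and end.

\subsection{Related Literature}

Treating a pass through the data as a perturbed gradient step is a
classical idea, which we also use; see Mangasarian and
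Solodov~\cite{ms}, Solodov~\cite{solodov}, and Bertsekas and
Tsitsiklis~\cite{bt}. Kaya et al.~\cite{hamsi} adapt the analysis of
\cite{ms,solodov} to HAMSI. They compare an iteration with a
regularized Newton step and quote a lemma from \cite{ms} to show that
the objective values converge. They then obtain a contradiction by
studying the intervals on which the gradient norm falls from
$\varepsilon$ to $\varepsilon/2$. The proof of their second lemma
identifies the sum of the $K+1$ scheduled gradients with $\nabla f$,
and so leaves out the repeated term seen in Example~\ref{ex:toy}. Our
comments concern the arXiv text; we have not compared it with the
journal version~\cite{journal}.

The shortest earlier treatment of the second stage known to us goes
through a lemma of Alber, Iusem and Solodov~\cite[Proposition~2]{ais}
and Mairal~\cite[Lemma~A.5]{mairal}: if $a_n,b_n\ge0$,
$\sum a_n=\infty$, $\sum a_nb_n<\infty$ and
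$|b_{n+1}-b_n|\le\kappa a_n$, then $b_n\to0$. Orabona~\cite{orabona}
has extended this lemma in order to simplify the analysis of
\cite{bt}, and his version is used in later work such as \cite{ly}.
The crossing argument is still present in this approach, inside the
lemma: Mairal's proof proceeds by contradiction with two sequences of
indices. The same construction appears in the unified theorem of Li
and Milzarek~\cite{lm} and in the analysis of random reshuffling by
Li, Milzarek and Qiu~\cite[Proposition~3.3]{lmq}.

Our replacement for it is a discrete form of a device known in
continuous time. Tao~\cite{tao} has shown that a square integrable
function with bounded derivative tends to zero. Differentiating a
power of the function, here the cube, is a known way to treat such
statements; see Farkas and Wegner~\cite[proof of Lemma~6]{fw}. In
optimization, Bottou, Curtis and Nocedal~\cite[Corollary~4.12]{bcn}
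follow the increments of $\|\nabla f\|^2$, but they assume in addition
that this function has a Lipschitz gradient. We need no such
assumption.

\medskip

The convergence theorem itself is due to Kaya et al. This note adds
the following:
\begin{itemize}
\item We observe that the steps of HAMSI follow a cyclic order, and
  that the Hessian approximation changes a step only at second order.
  A telescoping sum over all windows then gives \eqref{eq:weighted},
  with the repeated subset and the block updates included.
\item We settle the second stage by one tangent line inequality. There
  are no thresholds or crossing times, and we do not need the
  objective values to converge.
\item We obtain the conclusion at all inner iterates, together with an
  explicit bound on the gradient by the tail of the series
  \eqref{eq:weighted}.
\end{itemize}

\section{Analyzed Algorithm: HAMSI}

We first recall Algorithm~1 of \cite{hamsi} and renumber its steps.
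The terms are indexed periodically from now on, so that $F_{k+K}=F_k$.

\subsection{HAMSI}

Iteration $t=1,2,\dots$ starts at a point $\xit{t}$. It uses a
symmetric matrix $\Hit{t}$, which approximates the Hessian, and a
damping parameter $\beta_t$. The algorithm prescribes an increasing
sequence $\beta_t$; nondecreasing is enough for us. The schedule is
$[1,2,\dots,K,1]$ at $t=1$ and is rotated by one place at each later
iteration. Thus iteration $t$ visits
\[
F_t,\ F_{t+1},\ \dots,\ F_{t+K},
\]
and it ends at $\xit{t+1}$. A visit to $F_k$ minimizes a damped
quadratic model on each block $\alpha$ of $F_k$, which amounts to
\begin{equation}
\label{eq:update}
x_\alpha\leftarrow x_\alpha-
\bigl(\Hit{t}_\alpha+\beta_tI\bigr)^{-1}\bigl(\nabla F_k(x)\bigr)_\alpha .
\end{equation}
Here $\Hit{t}_\alpha$ is the principal submatrix indexed by $\alpha$.
Coordinates outside the blocks do not move.

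Give step $\ell\in\{1,\dots,K+1\}$ of iteration $t$ the number
$n=(t-1)(K+1)+\ell$, and let $z_n$ be the point at which this step
starts. In particular, $\xit{t}=z_{(t-1)(K+1)+1}$. Since
$n\equiv t+\ell-1\pmod K$, \emph{step $n$ uses the term $F_n$}.
Moreover,
\begin{equation}
\label{eq:cycle}
F_n+F_{n+1}+\cdots+F_{n+K-1}=f\qquad\text{for every }n\ge1 .
\end{equation}

\subsection{Convergence}

We work under the four assumptions of \cite{hamsi}.
\begin{enumerate}
\item[A.1] We have $\inf f>-\infty$.
\item[A.2] Every $\nabla F_k$ is $L$-Lipschitz on each segment
  $[z_n,z_{n+1}]$. For instance, it suffices that
  $\|\nabla^2F_k\|\le L$ on these segments.
\item[A.3] The eigenvalues of every $\Hit{t}$ lie in $[M,U]$, where
  $0<M\le U$. Equivalently, those of $(\Hit{t}+\beta_tI)^{-1}$ lie
  between $U_t=(U+\beta_t)^{-1}$ and $M_t=(M+\beta_t)^{-1}$.
\item[A.4] We have $\|\nabla F_k(\xit{t})\|\le C$ for all $k$ and $t$.
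\end{enumerate}
Assumptions A.2 and A.3 are stated in the sense in which \cite{hamsi}
describes and uses them, namely as a Lipschitz bound and an eigenvalue
bound. Section~\ref{sec:assumptions} explains why they have to be read
in this way.

Throughout, $\beta_t\ge1$. For a step $n$ in iteration $t$, put
\[
a_n=M_t,\qquad g_n=\nabla f(z_n).
\]
The sequence $a_n$ is nonincreasing and lies in $(0,1]$. We write
$O(r_n)$ for a number or vector whose Euclidean norm is at most $cr_n$
for all $n$, where $c$ depends only on $K$, $L$, $U$ and $C$.

The argument passes from one step to one window, and then to the whole
run. All proofs are in Appendix~\ref{sec:proofs}. The first lemma
removes the matrices from the problem.

\begin{lemma}
\label{lem:step}
We have $\nabla F_k(z_n)=O(1)$ for every $k$, and
\[
z_{n+1}-z_n=-a_n\nabla F_n(z_n)+O(a_n^2).
\]
\end{lemma}

The second lemma says that a window of $K$ steps, wherever it starts,
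changes $f$ as one gradient step would.

\begin{lemma}
\label{lem:window}
We have $g_{n+1}-g_n=O(a_n)$ and
\begin{equation}
\label{eq:window}
a_n\|g_n\|^2=f(z_n)-f(z_{n+K})+O\bigl(a_n^2+a_n-a_{n+K}\bigr).
\end{equation}
\end{lemma}

We can now state the convergence theorem.

\begin{theorem}[Kaya et al.~\cite{hamsi}]
\label{thm:main}
Run HAMSI under A.1--A.4, with parameters $\beta_t\ge1$ such that
\begin{equation}
\label{eq:beta}
\sum_{t=1}^\infty U_t=\infty\qquad\text{and}\qquad
\sum_{t=1}^\infty M_t^2<\infty .
\end{equation}
Then $\nabla f(\xit{t})\to0$, and every accumulation point $x^*$ of
$\{\xit{t}\}$ satisfies $\nabla f(x^*)=0$.
\end{theorem}

The proof gives slightly more. There is a constant $c$, depending only
on $K$, $L$, $U$ and $C$, such that every inner iterate satisfies
\begin{equation}
\label{eq:tail}
\|g_n\|^3\le c\sum_{j=n}^\infty a_j\|g_j\|^2<\infty .
\end{equation}

\section{Role of the Assumptions}
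\label{sec:assumptions}

This section is not needed for the proof. It shows that the theorem
would be false under weaker readings of its hypotheses.

The formula displayed for A.2 in \cite{hamsi} bounds the Hessians at
the iterates, and its constant is then used as a Lipschitz constant
between iterates. A bound at the iterates alone is not enough. Take
$d=K=1$, $\Hit{t}=M=U=1$ and $\beta_t=t$. The points
$z_n=a_1+\cdots+a_{n-1}$ increase to infinity. Using cutoff functions
with disjoint supports, choose a smooth $f$ with $|f|\le1$ that equals
$z_n-x$ near each $z_n$. HAMSI started at $0$ visits exactly these
points, and at each of them $f''=0$ and $f'=-1$.

Assumption A.3 in \cite{hamsi} speaks of bounded eigenvalues, while
its formula displays only the norm of $(\Hit{t}+\beta_tI)^{-1}$. The
norm bounds alone are not enough either. Take $f(x)=\frac12\|x\|^2$ on
$\RR^2$ with $K=1$ and a single block, and let $\beta_t=t$ and
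$\Hit{t}=\operatorname{diag}(1,t^2)$. The norm bounds hold with
$M=U=1$. Iteration $t$ multiplies the second coordinate by
$(1-1/(t^2+t))^2$, and the product of these factors is positive.

Finally, the monotonicity of $\beta_t$, which is part of the
algorithm, cannot be dropped. In Example~\ref{ex:toy}, take
$\Hit{t}=M=U=1$, $\beta_{2s-1}=2s-1$ and $\beta_{2s}=4s-1$. Every step
produces a convex combination of the current point and $\pm1$, so the
iterates are bounded, and A.1--A.4 and \eqref{eq:beta} hold. If
$\xit{t}$ tended to $0$, then so would $z_n$, and we would have
\[
\xit{2s+1}-\xit{2s-1}=\frac{1+o(1)}{2s}-\frac{1+o(1)}{4s}
=\frac{1+o(1)}{4s}.
\]
These increments have a divergent sum. Hence $f'(\xit{t})=2\xit{t}$
does not tend to zero.

\section{Conclusion and Future Work}

The convergence of HAMSI follows from the cyclic order of its steps, a
telescoping sum, and the convexity of the cube. The last ingredient is
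not specific to HAMSI. With squares in place of cubes, it proves the
lemma of \cite{ais,mairal} quoted in the introduction: we have
$b_n^2-b_{n+1}^2\le2b_n(b_n-b_{n+1})\le2\kappa a_nb_n$ and
$\liminf b_n=0$, so $b_n^2\le2\kappa\sum_{j\ge n}a_jb_j\to0$.

Like the original theorem, our analysis concerns the deterministic
schedule. Kaya et al.\ also experiment with randomly permuted
schedules. There a window of $K$ steps need not contain every term,
and it would be of interest to find an equally short proof for that
case.

\appendix

\section{Omitted Proofs}
\label{sec:proofs}

\subsection*{Proof of Lemma \ref{lem:step}}

Let step $n$ belong to iteration $t$. The quadratic form of
$\Hit{t}_\alpha$ is a restriction of that of $\Hit{t}$. By A.3, each
of its eigenvalues $\lambda$ therefore lies in $[M,U]$, and
\[
0\le a_n-\frac1{\lambda+\beta_t}
=\frac{\lambda-M}{(M+\beta_t)(\lambda+\beta_t)}\le Ua_n^2 .
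\]
The blocks of $F_n$ are disjoint, and outside them both the step and
$\nabla F_n$ vanish. Hence \eqref{eq:update} gives
\[
\|z_{n+1}-z_n\|\le a_n\|\nabla F_n(z_n)\|,\qquad
\|z_{n+1}-z_n+a_n\nabla F_n(z_n)\|\le Ua_n^2\|\nabla F_n(z_n)\| .
\]
By the first inequality, A.2 and $a_n\le1$, one step increases
$\max_k\|\nabla F_k\|$ by a factor of at most $1+L$. Every $z_n$ is
reached from some $\xit{t}$ in at most $K$ steps, so A.4 yields
$\|\nabla F_k(z_n)\|\le(1+L)^KC$. The second inequality now gives the
remaining claim. \qed

\subsection*{Proof of Lemma \ref{lem:window}}

By Lemma~\ref{lem:step} and the monotonicity of $a_n$, the polygonal
path $z_n,z_{n+1},\dots,z_{n+K}$ has length $O(a_n)$. By A.2, along
this path each $\nabla F_k$, and hence $\nabla f$, stays within
$O(a_n)$ of its value at $z_n$. In particular, $g_{n+1}-g_n=O(a_n)$.
Integrating $\nabla f$ along the path gives
\[
f(z_{n+K})-f(z_n)=g_n^\top(z_{n+K}-z_n)+O(a_n^2).
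\]
Now add the $K$ steps, using Lemma~\ref{lem:step} and
$\nabla F_j(z_j)=\nabla F_j(z_n)+O(a_n)$:
\[
z_{n+K}-z_n=-\sum_{j=n}^{n+K-1}a_j\nabla F_j(z_n)+O(a_n^2)
=-a_ng_n+O\bigl(a_n^2+a_n-a_{n+K}\bigr).
\]
The last equality follows from \eqref{eq:cycle} and
$0\le a_n-a_j\le a_n-a_{n+K}$. Since $g_n=O(1)$, substituting the
second display into the first proves \eqref{eq:window}. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Put $u_n=\|g_n\|$. By \eqref{eq:beta} and $M_t\ge U_t$, we have
$\sum a_n=\infty$ and $\sum a_n^2<\infty$. Sum \eqref{eq:window} over
$n=1,\dots,N$. Both differences telescope, and for every $N$ we get
\[
\sum_{n=1}^Na_nu_n^2\le\sum_{j=1}^K\bigl(f(z_j)-\inf f\bigr)
+O\Bigl(K+\sum_{n=1}^\infty a_n^2\Bigr).
\]
Thus $\sum a_nu_n^2<\infty$ by A.1, and consequently $\liminf u_n=0$.

The function $u\mapsto u^3$ is convex on $[0,\infty)$, and
$|u_n-u_{n+1}|\le\|g_n-g_{n+1}\|=O(a_n)$ by Lemma~\ref{lem:window}.
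Hence, for a constant $c$,
\[
u_n^3-u_{n+1}^3\le3u_n^2\,(u_n-u_{n+1})\le c\,a_nu_n^2 .
\]
Summing gives $u_n^3\le u_m^3+c\sum_{j\ge n}a_ju_j^2$ for all $m>n$.
Taking the lower limit as $m\to\infty$, we obtain \eqref{eq:tail}. The
tail of a convergent series tends to zero, so $g_n\to0$. The points
$\xit{t}$ are among the $z_n$, so $\nabla f(\xit{t})\to0$. Since
$\nabla f$ is continuous, it vanishes at every accumulation point of
$\{\xit{t}\}$. \qed

\end{document}
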